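# The Price of Gaussian Exploration in Adversarial Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adversarial bandit convex optimization, an online Newton step with Gaussian exploration has regret $\widetilde O(d^{3/2}\sqrt n)$ against the best fixed action (Bakhtiari et al., 2026). We determine how far this guarantee extends to comparators that move. Every learner that attains this rate with Gaussian exploration, or with any exploration of bounded kurtosis, has regret $\widetilde\Omega(n/\sqrt d)$ against a comparator that switches once. More generally, regret $B$ against fixed actions forces regret $\Omega(d^{5/2}n^2/B^2)$ against one switch. A new algorithm matches this trade-off for Lipschitz losses on the Euclidean ball. Hence the optimal regret of Gaussian exploration against $S\ge1$ switches is $\widetilde\Theta(d^{5/6}S^{1/3}n^{2/3})$ for $n\ge Sd^4$. Finite mixtures do not remove the obstruction. On an interval, mixtures of $k$ Gaussians have regret $\widetilde\Omega(n^{1/2+1/(6k)})$ against one switch, while unrestricted exploration achieves $\widetilde O(\sqrt n)$.

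## 1 Introduction

In adversarial bandit convex optimization, a learner faces $n$ convex losses and sees one noisy value of each. Bakhtiari et al. (2026) showed that a very simple form of exploration suffices. Their algorithm, Smooth ONS, samples from a single Gaussian in each round and has regret $\widetilde O(d^{3/2}\sqrt n)$ against adaptive adversaries. Once the Gaussian is narrow, the algorithm learns little about distant actions. It can afford this because it has already accumulated negative regret against them. That credit is useless against a comparator that moves to a distant action in the middle of the game.

We show that this limitation belongs to the exploration itself, and that no estimator, update or restart rule removes it. For a time scale $m$, a learner with light-tailed exploration pays either $d^{3/2}/\sqrt m$ per round or $m/\sqrt d$ per switch of the comparator (Theorem 1). We give a Gaussian algorithm that pays no more than these two amounts, up to logarithmic factors (Theorem 2). Allowing one switch therefore changes the optimal rate of Gaussian exploration from $d^{3/2}\sqrt n$ to $d^{5/6}n^{2/3}$. We also show that a mixture of Gaussians needs $\Omega(\log n/\log\log n)$ components to recover regret $\widetilde O(\sqrt n)$ (Theorem 6).

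## 2 Related Work

Online Newton methods with Gaussian exploration were developed by Lattimore and György (2023), Fokkema et al. (2024) and Bakhtiari et al. (2026). The rate $\widetilde O(d^{3/2}\sqrt n)$ was also obtained by mt0-svg (2026), and by He and Zhang (2026) with a cheaper algorithm that samples from a log-concave distribution. As reported by He and Zhang, mt0-svg also proves a nearly matching lower bound for long horizons. Rajaraman and Han (2026) proved $\Omega(d^{4/3}\sqrt n)$ for stochastic losses. All of these results concern a fixed comparator.

For moving comparators, methods based on the spherical exploration of Flaxman et al. (2005) have regret of order $n^{3/4}$ (Zhao et al., 2021; Liu et al., 2025). With unrestricted exploration, Liu et al. (2025) obtain $\widetilde O(\mathrm{poly}(d)\sqrt{Sn})$ for losses fixed in advance. Exploration at many scales underlies the upper bounds of Bubeck and Eldan (2016) and Bubeck et al. (2017). Smooth ONS does without it, and our results show that one switch makes it necessary.

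Hiding a change in a period of little exploration is a standard argument for finite-armed bandits (Garivier and Moulines, 2011; Daniely et al., 2015). There it gives a lower bound of order $n$ on the product of the regrets with and without switches, which allows both to be of order $\sqrt n$. The closest barrier for convex losses is due to Hu et al. (2016). It applies to algorithms that see only a biased gradient oracle, whereas our learners may use their observations in any way.

## 3 Notation and Problem Formulation

Let $\mathcal K$ be the Euclidean unit ball in $\mathbb R^d$. All losses $f_t:\mathcal K\to[0,1]$ are convex and $1$-Lipschitz. A learner fixes $\varepsilon\in[0,1/2]$. In round $t$ it draws $X_t$ from a law $p_t$ on $\mathbb R^d$, plays the Minkowski projection
$$A_t=X_t\big/\max\{1,\|X_t\|/(1-\varepsilon)\},$$
and observes $O_t=f_t(A_t)+\xi_t$. The law $p_t$ is any measurable function of the history $(X_s,O_s)_{s<t}$. Learners that sample directly from $\mathcal K$ correspond to $\varepsilon=0$.

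The adversary sees the history and chooses $f_t$ before $X_t$ is drawn. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on everything up to and including this choice. The noise satisfies $\mathbb E_t[\xi_t\mid X_t]=0$ and $\mathbb E_t[\exp(\xi_t^2)\mid X_t]\le2$. The regret against $S$ switches is
$$\mathrm{Reg}_{n,S}=\sum_{t=1}^nf_t(A_t)-\min\Big\{\sum_{t=1}^nf_t(x_t):\ x_t\in\mathcal K,\ \#\{t:x_{t+1}\ne x_t\}\le S\Big\}.$$
For a given learner, $\mathcal R_S$ is the supremum of $\mathbb E[\mathrm{Reg}_{n,S}]$ over adversaries and noise. Thus $\mathcal R_0$ is the usual worst-case regret, and $\mathcal R_S\ge\mathcal R_0$. For an interval $I$ of rounds, let $\mathrm{Reg}(I)=\max_{x\in\mathcal K}\sum_{t\in I}(f_t(A_t)-f_t(x))$.

We write $\|x\|_H^2=x^\top Hx$ for any symmetric $H$. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Light-tailed exploration.** A learner is *Gaussian* if every $p_t$ is Gaussian. It has *kurtosis at most $\kappa\ge1$* if, after every history,
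$$\mathbb E_t\langle w,X_t\rangle^4\le\kappa\,\big(\mathbb E_t\langle w,X_t\rangle^2\big)^2<\infty\qquad\text{for all }w\in\mathbb R^d.\tag{1}$$
Gaussians and affine images of the uniform law on a sphere satisfy (1) with $\kappa=3$. Log-concave laws satisfy it with a universal $\kappa$. The class therefore contains Smooth ONS and the algorithms of Flaxman et al. (2005) and He and Zhang (2026).

For any matrix $T$, (1) and the triangle inequality in $L^2$ give $\mathbb E_t\|TX_t\|^4\le\kappa(\mathbb E_t\|TX_t\|^2)^2$. By the Paley–Zygmund inequality,
$$\mathbb P_t\big(\|TX_t\|^2\ge b\,\mathbb E_t\|TX_t\|^2\big)\ge(1-b)^2/\kappa\qquad(0<b<1).\tag{2}$$

**The hard losses.** In both lower bounds, $f_t=\frac12+\frac14\ell_t$, where $\ell_t$ is convex and $2$-Lipschitz with $\ell_t(0)=0$. The noise is independent $\mathcal N(0,1/4)$. These choices are admissible. Changing $\ell_t(A_t)$ by $\Delta$ changes the law of the observation by $\Delta^2/8$ in relative entropy.

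## 4 The Adversary

The adversary hides a line through the origin. When the learner explores widely, the loss is curved in every direction except along this line, so exploration is costly and points on the line pay nothing. When the learner explores narrowly, the loss decreases slowly along the line. Both losses are fitted to the learner's current second moments, so that very little is revealed about the line.

**Theorem 1.** *Let $d\ge4$ and $S\ge1$, and let $m$ be an integer with $d^3\le m\le n/S$. Every learner with kurtosis at most $\kappa$ satisfies*
$$\mathcal R_0\ge c\,\kappa^{-9/2}\,\frac{d^{3/2}n}{\sqrt m}\qquad\text{or}\qquad\mathcal R_S\ge c\,\frac{Sm}{\sqrt d}.$$

**Proof.** Set $\kappa'=25\kappa^3$ and $\theta=d^{3/2}/\sqrt{\kappa'm}\le1$. Split the game into $\lfloor n/m\rfloor\ge S$ blocks of $m$ rounds, and use $\ell_t=0$ in any leftover rounds. For each block, draw an independent vector $u$ uniformly from the unit sphere. In each round we define a loss $\ell_t$, together with a reference loss $\ell_t^0$ that depends only on the history.

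**Step 1: Rounds that reach the boundary.** Call round $t$ *outer* if $\mathbb E_t\|X_t\|^2>1$. In such a round let
$$\ell_t(x)=\ell_t^0(x)=(\|x\|-1/4)_+.$$
By (2) with $b=1/4$, we have $\|A_t\|\ge1/2$ with conditional probability at least $9/(16\kappa)$. Hence $\mathbb E_t\ell_t(A_t)\ge1/(8\kappa)$.

In every other round, the action $A_t$ itself satisfies (1), and hence (2), with $\kappa'$ in place of $\kappa$. To see this, write $A_t=X_t/\pi$, so that $\pi\ge1$ and $\mathbb E_t\pi^2\le5$. For $V=\langle w,X_t\rangle$, Hölder's inequality gives
$$(\mathbb E_tV^2)^3\le\mathbb E_t[V^2/\pi^2]\;\mathbb E_t[\pi^2]\;\mathbb E_t[V^4].$$
Thus $\mathbb E_tV^2\le5\kappa\,\mathbb E_t[V^2/\pi^2]$. It follows that $\mathbb E_t[V^4/\pi^4]\le\kappa(\mathbb E_tV^2)^2\le\kappa'(\mathbb E_t[V^2/\pi^2])^2$.

For these rounds, let $M=\mathbb E_t[A_tA_t^\top]$ have eigenvalues $\beta_1\ge\dots\ge\beta_d$ and orthonormal eigenvectors $v_1,\dots,v_d$. Put
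$$j=\lfloor d/2\rfloor,\qquad\omega=\sqrt{d\beta_j}.$$
Call the round *wide* if $\omega>\theta$ and *narrow* otherwise. The type of a round depends only on the history.

**Step 2: Wide rounds.** Let $T$ be the symmetric matrix with $Tv_i=\sqrt{\beta_j/\beta_i}\,v_i$ for $i\le j$ and $Tv_i=v_i$ for $i>j$. It is an invertible contraction. Moreover, $TMT\preceq\beta_jI$, and at least $j$ eigenvalues of $TMT$ equal $\beta_j$. With $w=Tu/\|Tu\|$, define
$$\ell_t(x)=\frac\theta\omega\Big(\sqrt{\omega^2+\|(I-ww^\top)Tx\|^2}-\omega\Big),\qquad
\ell_t^0(x)=\frac\theta\omega\Big(\sqrt{\omega^2+\|Tx\|^2}-\omega\Big).$$
The loss $\ell_t$ is convex, nonnegative and $1$-Lipschitz, and it vanishes on the line $\mathbb Ru$. Since $d\ge4$,
$$\mathbb E_t\|(I-ww^\top)TA_t\|^2\ge(j-1)\beta_j\ge\omega^2/5.$$
By (2), this squared norm is at least $\omega^2/10$ with probability at least $1/(4\kappa')$. Therefore
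$$\mathbb E_t\ell_t(A_t)\ge\theta/(100\kappa').\tag{3}$$
By Step 1, (3) also holds in outer rounds.

The two losses satisfy $0\le\ell_t^0(x)-\ell_t(x)\le\theta\langle w,Tx\rangle^2/(2\omega^2)$. Since $\mathbb E_t\langle w,TA_t\rangle^4\le\kappa'\beta_j^2=\kappa'\omega^4/d^2$, we get
$$\mathbb E_t\big(\ell_t(A_t)-\ell_t^0(A_t)\big)^2\le\kappa'\theta^2/d^2.\tag{4}$$
This holds for every $u$, whatever the learner already knows about it.

**Step 3: Narrow rounds.** Let $\Pi_t$ be the projection onto the orthogonal complement of $v_1,\dots,v_{j-1}$ and $\mathbb E_tA_t$. Its rank is at least $d/2$. Define
$$\ell_t(x)=-\langle\Pi_tu,x\rangle/\sqrt d,\qquad\ell_t^0=0.$$
Then $\mathbb E_t\ell_t(A_t)=0$ and $\mathbb E_t\ell_t(A_t)^2\le\beta_j/d\le\theta^2/d^2$. So (4) holds in rounds of all three types. The comparator $u/4$ has
$$\ell_t(u/4)=\begin{cases}-\|\Pi_tu\|^2/(4\sqrt d)&\text{in narrow rounds,}\\0&\text{otherwise.}\end{cases}\tag{5}$$

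**Step 4: The line stays hidden for a whole block.** Fix a block. Let $P$ be the joint law of its vector $u$ and the history up to its end. Let $P^0$ be the corresponding law when $\ell_t^0$ replaces $\ell_t$ inside this block. By the chain rule and (4),
$$\mathrm{KL}(P\,\|\,P^0)\le m\kappa'\theta^2/(8d^2)=d/8.$$
For a round $t$ of the block, let $E_t$ be the event that $t$ is narrow and $\|\Pi_tu\|^2\le e^{-8}$.

Under $P^0$, the vector $u$ is independent of the history. A fixed projection $\Pi$ of rank $k$ satisfies $\mathbb P(\|\Pi u\|^2\le bk/d)\le(eb)^{k/2}$ for $0<b<1$ (Dasgupta and Gupta, 2003, Lemma 2.2). Taking $b=2e^{-8}$ gives $P^0(E_t)\le e^{-3d/2}$. By data processing,
$$P(E_t)\le\frac{\mathrm{KL}(P\,\|\,P^0)+\log2}{3d/2}\le\frac14.\tag{6}$$

**Step 5: Choosing the comparator.** Suppose that, in expectation, at least half of the rounds in the blocks are outer or wide. The blocks cover at least $n/2$ rounds, and $\mathbb E_t\ell_t(A_t)\ge0$ in every round. By (3), the expected regret against the fixed action $0$ is at least $cn\theta/\kappa'$. This is the first alternative.

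Otherwise there are $S'=\lceil S/2\rceil$ deterministic blocks that together contain at least $S'm/2$ narrow rounds in expectation. Modify the adversary by setting $\ell_t=0$ after the last of them, which does not affect earlier rounds.

Consider the comparator that plays the current $u/4$ in each chosen block, plays $0$ before and between these blocks, and does not move after the last one. It switches at most $2S'-1\le S$ times. By (6), the chosen blocks contain in expectation at least $S'm/4$ narrow rounds with $\|\Pi_tu\|^2>e^{-8}$. By (5), the expected regret is at least $cSm/\sqrt d$. ∎

For $S=1$, both alternatives in the proof bound the expected regret on a deterministic interval. The theorem therefore also applies to interval regret.

## 5 The Algorithm

Restarting Smooth ONS every $m$ rounds gives regret $\widetilde O(d^{3/2}n/\sqrt m+Sm)$. This exceeds Theorem 1 by a factor of $\sqrt d$ per switch. We remove that factor by sampling from the sum of two Gaussians. One is controlled by a Newton step. The other has a small fixed covariance, and its mean follows gradient descent.

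The estimates, the two quadratics with different curvature, and the restart argument are adapted from Bakhtiari et al. (2026). Testing for a restart only at the new center is as in He and Zhang (2026). Adding the iterates of two online learners is an idea of Cutkosky (2019).

**The extension.** Take $\varepsilon=0$ and $\pi(x)=\max\{1,\|x\|\}$. Following Fokkema et al. (2024), define
$$e_t(x)=\pi(x)\big(f_t(x/\pi(x))+1\big)-1.$$
The loss $f_t$ is a supremum of affine functions $\langle a,\cdot\rangle+b$ with $\|a\|\le1$ and $|b|\le1$. So $e_t$ is the supremum of the functions $\langle a,\cdot\rangle+(b+1)\pi-1$, and is convex and $3$-Lipschitz. Also $e_t=f_t$ on $\mathcal K$, and $f_t(A_t)\le e_t(X_t)$.

**The estimates.** For $X_t\sim\mathcal N(\mu_t,\Sigma_t)$, let $Z_t=\Sigma_t^{-1/2}(X_t-\mu_t)$ and $Y_t=\pi(X_t)(O_t+1)-1$. Set
$$g_t=Y_t\Sigma_t^{-1/2}Z_t,\qquad H_t=Y_t\Sigma_t^{-1/2}(Z_tZ_t^\top-I)\Sigma_t^{-1/2}.$$
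Write $F_t=\mathbb E_te_t(X_t)$, $\bar g_t=\mathbb E_tg_t$, $\bar H_t=\mathbb E_tH_t$ and $\tau_t=\operatorname{tr}(\bar H_t\Sigma_t)$. Then $\bar g_t$ and $\bar H_t\succeq0$ are the gradient and Hessian of the Gaussian smoothing of $e_t$. Integration by parts gives
$$\bar g_t=\mathbb E_t\nabla e_t(X_t),\qquad\bar H_t=\mathbb E_t[\nabla e_t(X_t)Z_t^\top]\Sigma_t^{-1/2},\qquad\tau_t=\mathbb E_t\langle\nabla e_t(X_t),X_t-\mu_t\rangle.\tag{7}$$

**The updates.** The algorithm runs in epochs, with rounds numbered from one in each. Define
$$\Lambda_t(x)=\eta\sum_{s\le t}\langle g_s,x-\mu_s\rangle,\qquad\Gamma_t(x)=\eta\lambda\sum_{s\le t}\|x-\mu_s\|_{H_s}^2,\qquad P_{t+1}=dI+\eta\lambda\sum_{s\le t}H_s,$$
$$Q_t=\Lambda_t+\Gamma_t,\qquad U_t(x)=\tfrac d2\|x\|^2+\Lambda_t(x)+\tfrac12\Gamma_t(x).$$
The Hessian of $U_t$ is $P_{t+1}$. A bar on any of these quantities means that $\bar g_s,\bar H_s$ replace $g_s,H_s$.

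> **Algorithm 1.** Begin each epoch with $\nu_1=z_1=0$. In round $t$ of the epoch:
> 1. Set $\mu_t=\nu_t+z_t$ and $\Sigma_t=P_t^{-1}+\sigma^2I$.
> 2. Draw $X_t\sim\mathcal N(\mu_t,\Sigma_t)$, play $A_t$, and compute $g_t$ and $H_t$.
> 3. If $P_{t+1}\not\succ0$, end the epoch.
> 4. Set $\nu_{t+1}=\arg\min_{\mathcal K}U_t$ and $z_{t+1}=z_t-\eta\sigma^2g_t$.
> 5. If $Q_t(\nu_{t+1})\ge20\rho$, or $\|z_{t+1}\|\ge R\sigma$, or $t=m$, end the epoch.

**Theorem 2.** *Let $m$ be an integer with $d^4\le m\le n$, let $\delta\in(0,1/2)$, and let $L=C_0\log(n/\delta)$ for a large universal constant $C_0$. Run Algorithm 1 with*
$$R=dL^2,\qquad\rho=\frac{R^2}{2500},\qquad\lambda=\frac1{4R\sqrt L},\qquad\eta=\sqrt{\frac dm},\qquad\sigma=\frac d{L^2\sqrt m}.$$
*With probability at least $1-\delta$, we have $\mathrm{Reg}_{n,0}\le L^4d^{3/2}n/\sqrt m$ and, for every interval $I$,*
$$\mathrm{Reg}(I)\le25L^4\Big(\frac{d^{3/2}|I|}{\sqrt m}+\frac m{\sqrt d}\Big).$$
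*In particular, $\mathrm{Reg}_{n,S}\le50L^4\big(d^{3/2}n/\sqrt m+Sm/\sqrt d\big)$ for all $S\ge0$.*

**Corollary 3.** *Let $d\ge4$ and fix $\kappa\ge3$. The following statements hold with constants depending only on $\kappa$.*

*(a) Let $d^{3/2}\sqrt n\le B\le c_\kappa n/\sqrt d$. Every learner with kurtosis at most $\kappa$ and $\mathcal R_0\le B$ has $\mathcal R_1=\Omega(d^{5/2}n^2/B^2)$. Some Gaussian learner has $\mathcal R_0=\widetilde O(B)$ and $\mathcal R_1=\widetilde O(B+d^{5/2}n^2/B^2)$.*

*(b) Let $S\ge1$ and $n\ge Sd^4$. The infimum of $\mathcal R_S$ over Gaussian learners, or over learners with kurtosis at most $\kappa$, is*
$$\widetilde\Theta\big(d^{5/6}S^{1/3}n^{2/3}\big).$$

**Proof.** For (a), apply Theorem 1 with $m$ the integer part of a small multiple of $d^3n^2/B^2$, which rules out the first alternative. Apply Theorem 2 with $m=\lfloor d^3n^2/B^2\rfloor$ and $\delta=1/n$. For (b), use $m=\lfloor d^{4/3}(n/S)^{2/3}\rfloor$ in both theorems. ∎

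Taking $B=\widetilde\Theta(d^{3/2}\sqrt n)$ in (a) gives the nearly linear lower bound in the abstract.

We now prove Theorem 2. Its bounds are trivial if $m<d^3L^8$, so we assume $m\ge d^3L^8$. The parameters satisfy $R\sigma\le1$ and $3/\sigma\le n$. In every round, $\|z_t\|\le R\sigma$ and $\|\mu_t\|\le2$. Since $\Sigma_t\succeq\sigma^2I$, (7) gives
$$\|\bar g_t\|\le3,\qquad\|\bar H_t\|_{\mathrm{op}}\le3/\sigma,\qquad\operatorname{tr}\bar H_t\le3\sqrt d/\sigma.\tag{8}$$
For the analysis only, define the focus region
$$K_t=\{x\in\mathcal K:\|x-\nu_s\|_{P_s}\le R\text{ for all }s\le t\}.$$
Because $\Sigma_s^{-1}\preceq P_s$ and $\Sigma_s^{-1}\preceq\sigma^{-2}I$,
$$\|x-\mu_s\|_{\Sigma_s^{-1}}\le2R\qquad(x\in K_t,\ s\le t).\tag{9}$$
The next two lemmas are versions of results of Bakhtiari et al. (2026) for our sampling law. They are proved in Appendices A and B.

**Lemma 4 (Regret switching).** *If $\Sigma_t\preceq3I$ and $\|v\|_{\Sigma_t^{-1}}\le L^{-1/2}$, then for all $x\in\mathcal K$,*
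$$F_t-e_t(x)\le-\langle\bar g_t+\bar H_tv,\,x-\mu_t\rangle+2\tau_t+1/n.$$

**Lemma 5 (Uniform estimation).** *With probability at least $1-\delta/2$, every round $t$ of every epoch satisfies:*

*(a) $\frac12\bar P_{t+1}\preceq P_{t+1}\preceq2\bar P_{t+1}$.*

*(b) $\eta^2\sum_{s\le t}\big(\|g_s\|_{\Sigma_s}^2+\lambda^2\|H_sz_s\|_{\Sigma_s}^2\big)\le\rho/8$ and $\eta\lambda\sum_{s\le t}\|z_s\|_{H_s}^2\ge-\rho$.*

*(c) On $K_t$, both $|\Lambda_t-\bar\Lambda_t|$ and $|\Gamma_t-\bar\Gamma_t|$ are at most $\rho$. On all of $\mathcal K$, $|\Lambda_t-\bar\Lambda_t|\le R/\sigma$.*

*(d) $\eta\sum_{s\le t}(2\tau_s+1/n)\le\rho$.*

**Proof of Theorem 2.** Work on the event of Lemma 5 and fix an epoch. By (a), line 3 never ends the epoch and $\Sigma_t\preceq3I/d$. Since $\bar P_s$ is nondecreasing, (a) also gives $P_s\preceq4P_{t+1}$ for $s\le t$. We use $4d\le\rho$ without further mention.

**Step 1: A large gradient sum earns negative regret.** Let $k_t=\eta(g_t-\lambda H_tz_t)$ be the gradient of $U_t-U_{t-1}$ at $\nu_t$. Since $P_{s+1}^{-1}\preceq4\Sigma_s$, (b) gives $\sum_{s\le t}\|k_s\|^2_{P_{s+1}^{-1}}\le\rho$. First-order optimality of $\nu_t$ for $U_{t-1}$ shows that, for $x\in\mathcal K$,
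$$U_t(x)\ge U_t(\nu_t)+\langle k_t,x-\nu_t\rangle+\tfrac12\|x-\nu_t\|^2_{P_{t+1}}.$$
Take $x=\nu_{t+1}$. Using $U_t(\nu_{t+1})\le U_t(\nu_t)$, we obtain
$$\|\nu_{t+1}-\nu_t\|_{P_{t+1}}\le2\sqrt\rho.\tag{10}$$
Completing the square instead gives
$$U_t(\nu_{t+1})\ge U_{t-1}(\nu_t)-\eta\langle g_t,z_t\rangle+\tfrac{\eta\lambda}2\|z_t\|^2_{H_t}-\tfrac12\|k_t\|^2_{P_{t+1}^{-1}}.$$
The update of $z_t$ and (b) give
$$-\eta\sum_{s\le t}\langle g_s,z_s\rangle=\frac{\|z_{t+1}\|^2}{2\sigma^2}-\frac{\eta^2\sigma^2}2\sum_{s\le t}\|g_s\|^2\ge\frac{\|z_{t+1}\|^2}{2\sigma^2}-\frac\rho{16}.$$
Summing over rounds and using (b) again,
$$G_t:=U_t(\nu_{t+1})+\tfrac32\rho\ \ge\ \frac{\|z_{t+1}\|^2}{2\sigma^2}\ \ge\ 0.\tag{11}$$
Since $Q_t(x)=U_t(x)+\frac12\Gamma_t(x)-\frac d2\|x\|^2$, (11) and (c) imply
$$\Gamma_t\le2Q_t+4\rho\ \text{ on }\mathcal K,\qquad\bar\Gamma_t\le2\bar Q_t+9\rho\ \text{ on }K_t.\tag{12}$$

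**Step 2: The focus constraints are never active.** We show by induction that $\nu_{t+1}\in K_t$. Suppose that $\nu_s\in K_{s-1}$ for all $s\le t$, where $K_0=\mathcal K$. The epoch did not end before round $t$, so (c) and (12) give
$$\bar Q_{s-1}(\nu_s)\le22\rho,\qquad\bar\Gamma_{s-1}(\nu_s)\le55\rho\qquad(s\le t).$$
Let $x\in\mathcal K$ satisfy $\bar\Gamma_{t-1}(x)\le55\rho$. Write $x-\nu_s=(x-\mu_i)-(\nu_s-\mu_i)$ in the $i$th term of $\bar P_s$. As every $\bar H_i\succeq0$, we get for all $s\le t$
$$\|x-\nu_s\|^2_{P_s}\le2\big(4d+2\bar\Gamma_{s-1}(x)+2\bar\Gamma_{s-1}(\nu_s)\big)\le442\rho\le R^2/4.\tag{13}$$
This applies to $x=\nu_t$, so $\nu_t\in K_t$. By (10), $\|\nu_{t+1}-\nu_t\|_{P_s}\le4\sqrt\rho\le R/2$. Hence $\nu_{t+1}\in K_t$, which closes the induction.

Now let $y$ minimize $\bar Q_t$ over $K_t$. By (8),
$$\bar Q_t(y)\le\bar Q_t(\nu_t)=\bar Q_{t-1}(\nu_t)-\eta\langle\bar g_t,z_t\rangle+\eta\lambda\|z_t\|^2_{\bar H_t}\le22\rho+6\le23\rho.$$
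So $\bar\Gamma_t(y)\le55\rho$ by (12), and (13) places $y$ in the interior of every ellipsoid defining $K_t$. Since $\bar Q_t$ is convex, $y$ minimizes it over all of $\mathcal K$.

**Step 3: Regret from the start of an epoch.** By (9), Lemma 4 applies in each round $s\le t$ with $v=2\lambda(y-\mu_s)$. Summing and using (d), we get for every $x\in\mathcal K$
$$\begin{aligned}
\eta\sum_{s\le t}(F_s-e_s(x))&\le\rho-\langle\nabla\bar Q_t(y),x-y\rangle-\bar\Lambda_t(y)-2\bar\Gamma_t(y)\\
&\le3\rho-U_t(y)-\tfrac32\bar\Gamma_t(y).
\end{aligned}$$
The second line uses the optimality of $y$ and (c). Write $\nu=\nu_{t+1}$. Then
$$U_t(y)\ge U_t(\nu)+\tfrac14\|y-\nu\|^2_{\bar P_{t+1}},\qquad\bar\Gamma_t(\nu)\le2\bar\Gamma_t(y)+2\|y-\nu\|^2_{\bar P_{t+1}}.$$
Consequently,
$$\eta\sum_{s\le t}(F_s-e_s(x))\le5\rho-G_t-\tfrac18\bar\Gamma_t(\nu)\le5\rho.\tag{14}$$
If $\|z_{t+1}\|\ge R\sigma$, then $G_t\ge R^2/2\ge5\rho$ by (11). If $Q_t(\nu)\ge20\rho$, then $G_t+\frac12\bar\Gamma_t(\nu)\ge20\rho$ by (c), and both summands are nonnegative. In either case the left side of (14) is nonpositive. Thus a completed epoch of fewer than $m$ rounds adds nothing to the regret.

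**Step 4: Regret on an interval inside an epoch.** Suppose that $t$ is not the last round of the epoch, and again write $\nu=\nu_{t+1}$. We have $Q_t(\nu)<20\rho$ and $\Gamma_t(\nu)\ge-\rho$. Together with (12), these bounds give $|\Lambda_t(\nu)|\le50\rho\le R/\sigma$.

The function $\Lambda_t$ is affine with gradient $-z_{t+1}/\sigma^2$, whose norm is at most $R/\sigma$. By (c), $|\bar\Lambda_t|\le4R/\sigma$ on $\mathcal K$. The last round changes $\bar\Lambda_t$ by at most $9$, so $|\bar\Lambda_t|\le5R/\sigma$ on $\mathcal K$ throughout the epoch.

Convexity and (7) give $F_s-e_s(x)\le\tau_s-\langle\bar g_s,x-\mu_s\rangle$. Hence, for all rounds $a\le b$ of the epoch and all $x\in\mathcal K$,
$$\sum_{s=a}^b(F_s-e_s(x))\le\frac{\rho+\bar\Lambda_{a-1}(x)-\bar\Lambda_b(x)}\eta\le\frac{11R}{\eta\sigma}=\frac{11L^4m}{\sqrt d}.\tag{15}$$

**Step 5: Summing over epochs.** We have $\mathbb E_tf_t(A_t)\le F_t$. By Azuma's inequality, with probability at least $1-\delta/2$,
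$$\sum_{t\in I}f_t(A_t)\le\sum_{t\in I}F_t+\sqrt{L|I|}\qquad\text{for all intervals }I.$$
Apply (15) to the first and last epochs that $I$ meets, and (14) to those in between. At most $|I|/m$ of the latter have length $m$. Therefore
$$\mathrm{Reg}(I)\le\frac{|I|}m\cdot\frac{5\rho}\eta+\frac{22L^4m}{\sqrt d}+\sqrt{L|I|}.$$
For the whole game, (14) alone gives $\mathrm{Reg}_{n,0}\le(n/m+1)\,5\rho/\eta+\sqrt{Ln}$. The first two claims follow from $5\rho/\eta=L^4d^{3/2}\sqrt m/500$ and $\sqrt{|I|}\le|I|/\sqrt m+\sqrt m$. For $S\ge1$, sum the interval bound over at most $S+1$ intervals. ∎

## 6 Mixtures

A natural repair is to mix the narrow Gaussian with a few wide ones that are rarely used. Such a mixture can have large kurtosis and so escapes Theorem 1. However, a convex loss can be changed at many scales, and each component detects changes efficiently only near its own scale.

**Theorem 6.** *Let $d=1$, $n\ge3$ and $n^{1/(3k)}\ge Ck\log n$. If every $p_t$ is a mixture of at most $k$ log-concave laws, with point masses allowed, then*
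$$\mathcal R_1\ge\frac{c\,n^{1/2+1/(6k)}}{k^4\log n}.$$

Regret $\widetilde O(\sqrt n)$ therefore requires $k=\Omega(\log n/\log\log n)$. Without a restriction on $p_t$, this regret is attainable against the same adversaries. The following proposition combines known techniques, and is proved in Appendix C.

**Proposition 7.** *For $d=1$ and every $S$, some learner has $\mathcal R_S\le C\sqrt{(S+1)n}\,\log(2n)$.*

**Proof of Theorem 6.** Set
$$q=n^{1/(3k)},\qquad r_j=\tfrac14q^{-3j/2}\quad(0\le j<k),\qquad\theta=r_{k-1}/q=\tfrac14n^{-1/2+1/(6k)}.$$

**Step 1: Every cheap round misses a scale.** A log-concave random variable $X\not\equiv0$ satisfies $\mathbb P(|X|\le r)\le Cr/\sqrt{\mathbb EX^2}$ (Carbery and Wright, 2001, Theorem 8). Let the components of $p_t$ have weights $w_i$ and second moments $\varsigma_i^2$. Put $s_i=\min\{1,\varsigma_i\}$ and $s=\sum_iw_is_i$. The small-ball bound gives, for $r\le1/4$,
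$$cs\le\mathbb E_t|A_t|\le s,\qquad\mathbb E_t\big[A_t^2\,\mathbf 1\{|A_t|\le r\}\big]\le C\sum_iw_i\min\{s_i^2,\,r^3/s_i\}.$$
Call $t$ a *$j$-round* if $s\le\theta$ and no $s_i$ lies in $(r_j/q,\,r_j\sqrt q)$. These $k$ intervals are disjoint and lie above $\theta$. If $s\le\theta$, then some $s_i$ is at most $\theta$, and the other components miss at least one interval. So every round with $s\le\theta$ is a $j$-round for some $j$. In a $j$-round,
$$\mathbb E_t\big[A_t^2\,\mathbf 1\{|A_t|\le r_j\}\big]\le C\theta r_j/q.\tag{16}$$

**Step 2: The reference loss.** Let $\alpha=1+1/\log n$ and $\gamma=1/(32k)$. Define $\ell^0(x)=|x|^\alpha$ for $x\le0$ and $\ell^0(x)=\gamma x^\alpha$ for $x\ge0$. Note that $x^{\alpha-1}\in[1/e,1]$ for $x\in[1/n,1]$. Consider the game with $\ell_t=\ell^0$ in every round.

By Jensen's inequality, a round with $s>\theta$ has $\mathbb E_t\ell^0(A_t)\ge c\gamma\theta$. If at least $n/2$ rounds are of this kind in expectation, then $\mathcal R_0\ge cn\theta/k$ and we are done. Otherwise there is a $j$ for which the expected number of $j$-rounds is at least $n/(2k)$.

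Write $r=r_j$ and $m=\lfloor c_1q/(k^2\theta r)\rfloor$, for a small universal $c_1$. The assumption on $q$ gives $1\le m\le n$. The game can be covered by at most $2n/m$ intervals of length $m$. So for one such interval $I$, the number $N$ of $j$-rounds in $I$ has mean at least $m/(4k)$.

**Step 3: A change at the missed scale.** Let $\ell^1=\ell^0$ outside $[-r,r]$, and
$$\ell^1(x)=r^{\alpha-1}\max\{-x,\ \gamma(\alpha x-(\alpha-1)r)\}\qquad(|x|\le r).$$
The first piece extends the chord of $\ell^0$ over $[-r,0]$, and the second is the tangent at $r$. So $\ell^1$ is convex and $2$-Lipschitz. Both $|\ell^0(x)|$ and $|\ell^1(x)|$ are at most $|x|$. At $y=\gamma(\alpha-1)r/2$,
$$\ell^1(y)=-\Delta,\qquad\ell^0(y)\le\gamma\Delta,\qquad\text{where }\Delta=r^{\alpha-1}y\ge\frac{cr}{k\log n}\ge2\theta.$$

The new adversary uses $\ell^1$ in the $j$-rounds of $I$, uses $\ell^0$ in all other rounds up to the end of $I$, and uses $0$ afterwards. By (16), the relative entropy between the two games up to the end of $I$ is at most $Cm\theta r/q\le1/(32k^2)$. By Pinsker's inequality, $\mathbb EN\ge m/(8k)$ in the new game.

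The learner has $\mathbb E_t\ell_t(A_t)\ge-\theta$ in the changed rounds and $\mathbb E_t\ell_t(A_t)\ge0$ in all others. Comparing with the sequence that switches from $0$ to $y$ at the start of $I$,
$$4\mathcal R_1\ge\frac m{8k}(\Delta-\theta)-m\gamma\Delta\ge\frac{m\Delta}{32k}\ge\frac{cq}{k^4\theta\log n}.$$
Finally, $q/\theta=4n^{1/2+1/(6k)}$. ∎

## 7 Discussion

The lower bounds need an adaptive adversary. Against losses fixed in advance, a learner can draw a random seed in the first round and use point masses afterwards, so no condition of the kind considered here restricts it.

Our matching upper bound is for Lipschitz losses on the ball. For bounded losses on the worst convex body, periodic restarts of Smooth ONS and Theorem 1 still show that Gaussian exploration has rate $S^{1/3}n^{2/3}$, but they leave the dimension factor between $d^{5/6}$ and $d$. We also do not know whether the exponent in Theorem 6 is sharp for $k\ge2$, and we have not optimized the powers of $\kappa$ and $L$.

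## Appendix A. Regret switching

**Proof of Lemma 4.** We use the affine weight of Bakhtiari et al. (2026). Change coordinates so that the sample is $Z\sim\mathcal N(0,I)$. The loss becomes $\phi(z)=e_t(\mu_t+\Sigma_t^{1/2}z)$, which is convex and $6$-Lipschitz. In these coordinates $\|v\|\le L^{-1/2}$, $\|x\|\le3/\sigma\le n$ and $\tau_t=\operatorname{tr}\bar H_t$.

We may assume that $\phi$ is smooth. Indeed, convolution with a narrow Gaussian preserves convexity and the Lipschitz constant, and $F_t,\bar g_t,\bar H_t$ are continuous under uniform convergence.

Let $w=1+\langle v,Z\rangle$ and $D=\phi(x)-\phi(Z)-\langle\nabla\phi(Z),x-Z\rangle$, so that $0\le D\le12\|x-Z\|$. Integration by parts gives
$$\mathbb E[w\phi]=F_t+\langle v,\bar g_t\rangle,\qquad\mathbb E[w\nabla\phi]=\bar g_t+\bar H_tv,\qquad\mathbb E[w\langle\nabla\phi,Z\rangle]=\langle v,\bar g_t\rangle+\mathbb E[w\,\Delta\phi],$$
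where $\Delta\phi\ge0$ is the Laplacian. Hence
$$F_t-\phi(x)+\langle\bar g_t+\bar H_tv,x\rangle=\mathbb E[w\,\Delta\phi]-\mathbb E[wD]\le2\tau_t+\mathbb E[\chi\,\Delta\phi]+\mathbb E[(-w)_+D],$$
with $\chi=(w-2)_+$. Another integration by parts gives $\mathbb E[\chi\,\Delta\phi]=\mathbb E\langle\nabla\phi,\chi Z-\nabla\chi\rangle$.

The last integrand and $(-w)_+D$ both have $L^2$ norm at most $Cn$. Both vanish unless $|\langle v,Z\rangle|\ge1$, an event of probability at most $2e^{-L/2}$. By Cauchy–Schwarz, the two error terms total at most $Cne^{-L/4}\le1/n$. ∎

## Appendix B. Concentration and the trace bound

**Proof of Lemma 5.** The constants $C$ below do not depend on $C_0$.

**Step 1: A martingale bound.** Fix a calendar round at which an epoch might start. Call round $s$ of this epoch *regular* if it is played and $\frac12\bar P_i\preceq P_i\preceq2\bar P_i$ for all $i\le s$. Regularity is determined before $X_s$ is drawn. In a regular round $\Sigma_s\preceq3I/d$, so
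$$|Y_s|\le C(1+|\xi_s|)(1+\|Z_s\|/\sqrt d).$$
Each fixed conditional moment of $Y_s$ is therefore bounded by a constant. The event $\mathcal T_s=\{\xi_s^2\le L,\ \|Z_s\|^2\le dL\}$ fails with conditional probability at most $3e^{-L/4}$, and on it $|Y_s|\le CL$. Let $\mathcal T$ be the event that $\mathcal T_s$ holds in all $n$ rounds.

Suppose that $V_s$ is adapted, vanishes unless round $s$ is regular, has $\mathbb E_sV_s^2\le C$, and satisfies $|V_s|\le b$ on $\mathcal T_s$. By Cauchy–Schwarz, $|\mathbb E_s[V_s\mathbf 1_{\mathcal T_s^c}]|\le1/n$. Apply the inequality of Freedman (1975) to the centered variables $V_s\mathbf 1_{\mathcal T_s}$. Outside an event of probability $2e^{-dL}$, on $\mathcal T$,
$$\max_{t\le m}\Big|\sum_{s\le t}(V_s-\mathbb E_sV_s)\Big|\le C\big(\sqrt{dmL}+bdL\big).\tag{17}$$

**Step 2: Linear and quadratic forms.** Let $w_s$ be determined before $X_s$ is drawn. Take $V_s=\langle g_s,w_s\rangle$ or $V_s=\|w_s\|^2_{H_s}$ in regular rounds with $\|w_s\|_{\Sigma_s^{-1}}\le4$, and $V_s=0$ otherwise. With $a=\Sigma_s^{-1/2}w_s$, these variables are $Y_s\langle a,Z_s\rangle$ and $Y_s(\langle a,Z_s\rangle^2-\|a\|^2)$. So (17) applies with $b=CdL^2$. Its right side is at most $C\sqrt{dmL}$, because $m\ge d^3L^8$.

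We use the four sequences
$$w_s=x,\qquad w_s=(x-\mu_s)/R,\qquad w_s=\sigma(x-\mu_s),\qquad w_s=z_s/R,$$
and take a union bound over an $n^{-8}$-net of points $x\in\mathcal K$. The net has at most $(3n^8)^d\le e^{dL/2}$ points.

On $\mathcal T$, in regular rounds, the norms of $g_s,H_s,\bar g_s,\bar H_s$ are at most $CdL^2/\sigma^2\le n^2$. Moving $x$ by $n^{-8}$ therefore changes each sum below, and each norm $\|w_s\|_{\Sigma_s^{-1}}$, by at most one. We conclude that, for every $x\in\mathcal K$ and every regular round $t$,
$$\max_{s\le t}\|w_s\|_{\Sigma_s^{-1}}\le3\quad\Longrightarrow\quad\Big|\sum_{s\le t}\langle g_s-\bar g_s,w_s\rangle\Big|+\Big|\sum_{s\le t}\|w_s\|^2_{H_s-\bar H_s}\Big|\le\mathcal E,\tag{18}$$
where $\mathcal E=C\sqrt{dmL}$. The parameters give $\eta\lambda\mathcal E\le C/L^2$ and $\eta\mathcal E\le CR/L^{3/2}$.

**Step 3: Parts (a) and (c).** Let $t$ be regular and $\|x\|_{\bar P_{t+1}}=1$. Then $x\in\mathcal K$, and $\|x\|_{\Sigma_s^{-1}}\le\sqrt2$ for $s\le t$. The first sequence in (18) gives
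$$|x^\top(P_{t+1}-\bar P_{t+1})x|\le\eta\lambda\mathcal E\le1/2.$$
This proves (a) at round $t$. By induction, every round of the epoch is regular.

By (9), the second sequence applies on $K_t$. It bounds the two errors there by $\eta R\mathcal E\le\rho$ and $\eta\lambda R^2\mathcal E\le\rho$. The third applies on all of $\mathcal K$ and gives $|\Lambda_t-\bar\Lambda_t|\le\eta\mathcal E/\sigma\le R/\sigma$. This proves (c).

**Step 4: Part (b).** The fourth sequence in (18), together with $\bar H_s\succeq0$, gives the second claim. For the first, take in regular rounds
$$V_s=\frac{\|g_s\|^2_{\Sigma_s}+\lambda^2\|H_sz_s\|^2_{\Sigma_s}}d=\frac{Y_s^2}d\Big(\|Z_s\|^2+\|\langle a,Z_s\rangle Z_s-a\|^2\Big),$$
where now $a=\lambda\Sigma_s^{-1/2}z_s$ has norm at most one. Then $\mathbb E_sV_s^2\le C$, and (17) with $b=CdL^4$ gives $\sum_sV_s\le Cm$. Multiplying by $\eta^2d$ gives the bound $Cd^2\le\rho/8$.

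**Step 5: Part (d).** By (7) and (a), $\|w\|^2_{\bar H_s}\le3\|w\|\|w\|_{\Sigma_s^{-1}}\le5\|w\|^2_{\bar P_s}$ for all $w$. So the eigenvalues of $\eta\lambda\bar H_s\bar P_s^{-1}$ lie in $[0,1]$, where $x\le2\log(1+x)$. Also $\bar P_{t+1}\preceq2nI$ by (8). Therefore
$$\eta\lambda\sum_{s\le t}\operatorname{tr}(\bar H_sP_s^{-1})\le4\sum_{s\le t}\log\frac{\det\bar P_{s+1}}{\det\bar P_s}\le4d\log(2n)\le dL.$$
The fixed part of the covariance adds $\sigma^2\operatorname{tr}\bar H_s\le3\sigma\sqrt d$ to each $\tau_s$. Thus
$$\eta\sum_{s\le t}\tau_s\le\frac{dL}\lambda+3\eta m\sigma\sqrt d=\frac{4R^2}{\sqrt L}+\frac{3d^2}{L^2},$$
which proves (d) for large $C_0$.

A union bound over the $n$ possible starting rounds bounds the total failure probability by $Cne^{-dL/2}+3ne^{-L/4}\le\delta/2$. ∎

## Appendix C. Unrestricted exploration on an interval

**Proof of Proposition 7.** We combine the one-dimensional kernel of Bubeck et al. (2017) with implicit exploration (Neu, 2015). Run exponential weights with rate $\eta$ over the $N$ sequences in $[-1,1]\cap n^{-1}\mathbb Z$ that switch at most $S$ times. Here $\log N\le C(S+1)\log(2n)$, and restricting the comparator to this grid costs at most $1$.

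In round $t$, let $q(y)$ be the normalized weight of the sequences that play $y$, and let $\mu$ be the mean of $q$. Let $K_y$ be the uniform density on a subinterval of $[-1,1]$ that contains $\mu$ and $y$ and has length $\max\{|y-\mu|,1/n\}$. Draw $A_t$ from $p=\sum_yq(y)K_y$. The envelope $K^*=\max_yK_y$ is at most $\min\{n,1/|x-\mu|\}$, so $\int K^*\le C\log(2n)$.

Put $\tilde f_t(y)=\int f_tK_y$. Convexity and the Lipschitz bound give $2\tilde f_t(y)\le f_t(y)+f_t(\mu)+2/n$ and $f_t(\mu)\le\mathbb E_tf_t(A_t)+1/n$. Hence
$$\mathbb E_tf_t(A_t)-f_t(y)\le2\big(\mathbb E_tf_t(A_t)-\tilde f_t(y)\big)+3/n.\tag{19}$$

By the noise assumption, there is a universal $C_1\ge1$ such that $\mathbb E_t[e^{a(O_t+1)}\mid A_t]\le1+a(f_t(A_t)+1)+C_1a^2$ for $|a|\le1$. The loss estimate is
$$\hat f_t(y)=(O_t+1)W_y,\qquad W_y=\frac{K_y(A_t)}{p(A_t)+C_1\eta K^*(A_t)}.$$
We have $\eta W_y\le1$ and $W_y+C_1\eta W_y^2\le K_y(A_t)/p(A_t)$. So $\mathbb E_te^{\eta\hat f_t(y)}\le e^{\eta(\tilde f_t(y)+1)}$, and summing the resulting $N$ supermartingales gives
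$$\mathbb E\max_{(y_t)}\sum_t\big(\hat f_t(y_t)-\tilde f_t(y_t)-1\big)\le\frac{\log N}\eta.\tag{20}$$

Let $h_t=-\eta^{-1}\log\sum_yq(y)e^{-\eta\hat f_t(y)}$. Exponential weights guarantees $\sum_th_t\le\sum_t\hat f_t(y_t)+\eta^{-1}\log N$ for every sequence. With $J=K^*(A_t)/p(A_t)$, we have
$$\sum_yq(y)W_y\ge1-C_1\eta J,\qquad\sum_yq(y)W_y^2\le J,\qquad\mathbb E_tJ\le C\log(2n).$$
Using $-\log x\ge1-x$, we get $\mathbb E_th_t\ge\mathbb E_tf_t(A_t)+1-C\eta\log(2n)$. Combining this with (19) and (20),
$$\mathcal R_S\le C\big(\eta n\log(2n)+\eta^{-1}\log N+1\big).$$
Take $\eta=\sqrt{(S+1)/n}$. ∎
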